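# Location Problems with Hyperplane Barriers: A Sharp Threshold at 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Weber Problem with a hyperplane barrier, $M$ weighted facilities lie on the two sides of a hyperplane in $\mathbb{R}^d$ that can be crossed only at $N$ given points. The weighted sum of travel distances to a new facility is to be minimized. This non-convex problem is classically replaced by a list of convex subproblems that does not depend on the weights.

Its approximability is determined here for unbounded dimension. For every norm, a list of linear length achieves the factor $5/3$. For the $l_\infty$ norm this factor is attained in polynomial time, and every smaller constant factor is NP-hard. For the $l_p$ norm with fixed rational $1\le p<\infty$ there is a polynomial-time approximation scheme, but no fully polynomial one unless P = NP. For absolute norms and coordinate hyperplanes an unconditional dichotomy holds: either polynomial lists achieve every factor above 1, or every factor below $5/3$ requires exponentially long lists in the worst case.

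## 1 Introduction

When travel is funnelled through a few crossing points, the choice of a site cannot be separated from the choice of routes. The theory of location problems with barriers asks how much of the tractability of the classical models survives this coupling.

The *Weber Problem* is to minimize
$$\sum_{E\in\mathcal E} w_E\,\|X-E\|$$
for a finite family $\mathcal E$ of existing facilities with weights $w_E$. It is convex in every dimension and for every norm. Barriers destroy convexity. Planar problems have been studied for a circle [12], for polygons [1, 6] and for the Manhattan metric [15]; see [14] for an overview. A separating hyperplane in $\mathbb R^d$ that may be crossed anywhere is treated in [5].

Klamroth [13] considered a line barrier with $N$ passages. Fixing a passage for each facility on the far side leaves a convex problem, and she reduced the number of such subproblems to $\binom{M+N-1}{N-1}$ per side. Her paper ends with the remark that the approach extends to hyperplane barriers in any dimension. The reduction and the count do extend (Theorem 1), but the count is exponential. This leaves the question of what an efficient reduction, or any efficient algorithm, can achieve.

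This paper gives the following answers, with the dimension as part of the input.

- For every norm, $M+2N+2$ subproblems achieve the factor $5/3$ (Theorem 2). Only two of them have to be solved (Algorithm 1).
- For $l_\infty$, no polynomial algorithm achieves a smaller constant factor unless P = NP, even with unit weights (Theorem 5).
- For $l_p$ with fixed rational $1\le p<\infty$, the problem is strongly NP-hard (Theorem 6) and has a polynomial-time approximation scheme (Corollary 1).
- For an absolute norm and coordinate hyperplanes, the infimum of the factors achievable with polynomial weight-independent lists is either $1$ or $5/3$. It is $1$ exactly if the norm is $q$-concave for some finite $q$ (Theorem 4). No complexity assumption is involved.

Several tools are borrowed. Enumerating small samples from an unknown optimal solution goes back to [3, 16]. For $p=2$ the approximation scheme can also be derived from Shenmaier's discretization theorem [20]. Lemma 1 is the stability argument of [19], and the $l_1$ case of Lemma 2 is close to [7]. Lemma 4 combines Feige's multi-prover construction [10] with the biased long code of [9]. The threshold, the dichotomy and the hardness results for barrier problems appear to be new.

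## 2 General Results

Let $H\subset\mathbb R^d$ be a hyperplane with closed half-spaces $F^1,F^2$, and let $\mathcal P=\{P_1,\dots,P_N\}\subset H$, $N\ge1$, be the set of *passages*. The barrier is $H\setminus\mathcal P$. The existing facilities form finite families $\mathcal E^i$ in $F^i\setminus H$, with $M$ members in total. These data and a norm form a *configuration*. The weights are $w_E\ge0$, with sum $W>0$. As in [13], the new facility may lie on $H$, in which case its side is part of the solution. Throughout, $\{i,j\}=\{1,2\}$.

By the triangle inequality, one passage suffices for a shortest path between the two sides. An *assignment for $F^i$* is a map $\pi:\mathcal E^j\to\mathcal P$. For $X\in F^i$ put
$$f_\pi(X)=\underbrace{\sum_{E\in\mathcal E^i}w_E\|X-E\|+\sum_{E\in\mathcal E^j}w_E\|X-\pi(E)\|}_{=:G_\pi(X)}+\underbrace{\sum_{E\in\mathcal E^j}w_E\|\pi(E)-E\|}_{=:R_\pi}.$$

The objective function on $F^i$ is $f^i=\min_\pi f_\pi$, which is Lipschitz with constant $W$. At $X$ the minimum is attained by the assignment $\pi_X$ that sends $E$ to the passage of smallest index minimizing $\|X-P\|+\|P-E\|$. This assignment does not depend on the weights.

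The *subproblem* of $\pi$ is the convex problem $v(\pi)=\min_{F^i}f_\pi$. The optimal value OPT of the barrier problem is the least $v(\pi)$ over both sides. The constraint $X\in F^i$ has to be kept, because the planar convex hull property fails. For example, the only $l_1$ Weber point of the three unit vectors in $\mathbb R^3$ is the origin.

A list $\Pi$ of assignments is called *$\alpha$-sufficient* for a configuration if
$$\min_{\pi\in\Pi}v(\pi)\le\alpha\cdot \mathrm{OPT}\qquad\text{for every choice of weights.}$$
Since each $v(\pi)$ is continuous in the weights, it makes no difference whether zero weights are allowed.

The first result concerns exact reductions. The count in part (a) is familiar from tropical convexity [8].

**Theorem 1**
*(a) Every configuration has a 1-sufficient list with at most $\binom{|\mathcal E^j|+N-1}{N-1}$ assignments for $F^i$, $i=1,2$.*

*(b) For all $s,N\ge1$ there is a configuration in $\mathbb R^3$, with a norm depending on $s$ and $N$ and with $|\mathcal E^1|=4$, $|\mathcal E^2|=s$, in which every 1-sufficient list has at least $\binom{s+N-1}{N-1}$ assignments for $F^1$.*

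**Proof:** (a) The assignments $\pi_X$ form a 1-sufficient list. It is enough to show that $\pi_X$ is determined by the number of facilities sent to each passage.

Suppose that these numbers agree for $\pi_X$ and $\pi_Y$, and take unit weights. Then $G_{\pi_X}=G_{\pi_Y}$, and optimality at $X$ and at $Y$ gives $R_{\pi_X}=R_{\pi_Y}$. Hence both assignments are optimal at both points. The tie-breaking rule yields $\pi_X=\pi_Y$.

(b) Place the passages on the unit circle of $H=\{x_3=0\}$, and let $\mathcal E^2$ consist of $A_m=(0,0,-m)$, $m=1,\dots,s$. For each nondecreasing map $\pi:\{1,\dots,s\}\to\{1,\dots,N\}$ choose a point $X_\pi=(0,0,t_\pi)$, with distinct $t_\pi>s$. Choose numbers $u^\pi_n$ with
$$u^\pi_{n+1}-u^\pi_n=|\{m:\pi(m)\le n\}|+\tfrac12 .$$
The unique minimizer of $n\mapsto u^\pi_n-mn$ is then $\pi(m)$.

The vectors $X_\pi-P_n$ and $A_m-P_n$ span distinct lines. Hence there is an even, positively homogeneous function $\varphi$, smooth away from $0$, that takes the values $u_n^\pi$ and $-mn$ at these vectors. For small $\eta>0$, the function $\|x\|=\|x\|_2+\eta\varphi(x)$ is a smooth, strictly convex norm. All passages tie in the Euclidean norm, so $\pi$ is the only assignment of shortest routes at $X_\pi$, and also nearby.

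Let $\mathcal E^1$ be the vertices of a tetrahedron in $\{x_3>0\}$ that has all $X_\pi$ in its interior. For small $\eta$, the origin is interior to the convex hull of the gradients of the four distance functions at $X_\pi$. So suitable positive weights make $X_\pi$ the minimizer of their weighted sum, and it is unique by strict convexity. Give $\mathcal E^2$ sufficiently small positive weights. Every optimal location is then close to $X_\pi$, so $\pi$ is the only assignment of value OPT. There are $\binom{s+N-1}{N-1}$ such maps $\pi$. □

Let $\pi_0^i$ assign every facility of $\mathcal E^j$ to a passage nearest to it.

**Theorem 2** *For every configuration, the assignments $\pi^i_0$ and $\pi_Q$, $Q\in\mathcal E^i\cup\mathcal P$, $i=1,2$, form a $5/3$-sufficient list of length at most $M+2N+2$.*

**Proof:** Let $X^*\in F^i$ be optimal. Put $\pi=\pi_{X^*}$, $G=G_\pi(X^*)$ and $R=R_\pi$, so that $\mathrm{OPT}=G+R$. Some $Q\in\mathcal E^i\cup\mathcal P$ satisfies $W\|X^*-Q\|\le G$. Hence
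$$v(\pi_Q)\le f^i(Q)\le \mathrm{OPT}+G. \tag{1}$$
For $E\in\mathcal E^j$, $P=\pi(E)$ and $P'=\pi^i_0(E)$ we have
$$\|X^*-P'\|+\|P'-E\|\le\|X^*-P\|+\|P-E\|+2\|P'-E\|\le\|X^*-P\|+3\|P-E\|.$$
Therefore
$$v(\pi^i_0)\le \mathrm{OPT}+2R. \tag{2}$$
Finally, $\min\{G,2R\}\le\frac23(G+R)$. □

Smaller factors require assumptions on the norm. Let $S$ be a finite subset of a closed convex set $F$. For a probability distribution $\mu$ on $S$ write
$$g(X)=\mathbb E_{Q\sim\mu}\|X-Q\|,\qquad g^*=\min_F g=g(X^*).$$
A set $\mathcal C\subset F$ is an *$\varepsilon$-candidate set* for $(S,F)$ if $\min_{\mathcal C}g\le(1+\varepsilon)g^*$ for every $\mu$. In the following $0<\varepsilon\le1$.

**Lemma 1** *Let $q\ge2$ and $\kappa>0$, let $C$ be closed and convex, and let $\psi:C\to[0,\infty)$ be continuous with*
$$\psi\Big(\frac{X+Y}2\Big)+\kappa\|X-Y\|^q\le\frac{\psi(X)+\psi(Y)}2 \qquad (X,Y\in C). \tag{3}$$
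*Draw $Q_1,\dots,Q_k$ independently from $\mu$, and let $\hat X$ minimize $h(X)=\frac1k\sum_r\|X-Q_r\|+\psi(X)$ over $C$. Then for every $Y\in C$,*
$$\mathbb E\,g(\hat X)\le g(Y)+\psi(Y)+(\kappa k)^{-1/(q-1)} .$$

**Proof:** The function $h$ is coercive and satisfies (3). Comparing $\hat X$ with the midpoint of $\hat X$ and $Z$ gives
$$h(Z)-h(\hat X)\ge2\kappa\|Z-\hat X\|^q\qquad(Z\in C). \tag{4}$$
Replace $Q_r$ by an independent copy, and call the new function and its minimizer $h'$ and $X'$. The difference $h-h'$ is Lipschitz with constant $2/k$. Adding (4) for $h$ and for $h'$ gives
$$4\kappa\|X'-\hat X\|^q\le\tfrac2k\|X'-\hat X\|.$$
Thus $\|X'-\hat X\|\le\beta:=(\kappa k)^{-1/(q-1)}$.

The point $X'$ is independent of $Q_r$ and distributed like $\hat X$. Hence
$$\mathbb E g(\hat X)=\mathbb E\|X'-Q_r\|\le\mathbb E\|\hat X-Q_r\|+\beta.$$
Averaging over $r$ gives $\mathbb E g(\hat X)\le\mathbb E h(\hat X)+\beta\le\mathbb E h(Y)+\beta$. □

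Two standard properties of $l_p$, $1<p<\infty$, will be used [4]. Their constants do not depend on the dimension. First, $\psi=\|\cdot\|_p^q$ satisfies (3) with $q=\max\{p,2\}$ and $\kappa=c_p:=2^{-q}\min\{1,p-1\}$. Second, if $J$ is the gradient of the norm at $P$, then
$$\|P-X\|_p\le\|P\|_p-\langle J,X\rangle+C_p\|X\|_p^{\min\{p,2\}}\qquad\text{for }\|X\|_p\le1\le\|P\|_p. \tag{5}$$

**Lemma 2** *For $l_p$, $1\le p<\infty$, every pair $(S,F)$ has an $\varepsilon$-candidate set of size $|S|^{O(\varepsilon^{-q})}$, where $q=\max\{p,2\}$ and the implied constant depends only on $p$.*

**Proof:** *Case $p>1$.* Put $\eta=\varepsilon/(2^{q-1}+8)$ and $k=\lceil\eta^{-q}/c_p\rceil$. The candidates are the points of $S$ and the points $\hat X$ of Lemma 1 with $C=F$ and
$$\psi(X)=\eta D^{1-q}\|X-Q_0\|^q,\qquad D=\|Q'-Q_0\|,$$
for all $Q_0\ne Q'$ and $Q_1,\dots,Q_k$ in $S$.

Given $\mu$, let $Q_0\in S$ be nearest to $X^*$, at distance $\rho\le g^*$. If $\rho=0$ there is nothing to prove. Otherwise the points within distance $\rho/2$ of $Q_0$ have mass less than $3/4$, since else
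$$g(Q_0)-g^*\le-\tfrac34\cdot\tfrac\rho2+\tfrac14\rho<0.$$
As $g(Q_0)\le2g^*$, the points farther than $8g^*$ from $Q_0$ have mass at most $1/4$. Hence $Q'$ can be chosen with $\rho/2<D\le8g^*$.

Now $\psi(X^*)\le2^{q-1}\eta g^*$. With $\kappa=c_p\eta D^{1-q}$, the last term in Lemma 1 is at most $\eta D\le8\eta g^*$. So $\mathbb E g(\hat X)\le(1+\varepsilon)g^*$.

*Case $p=1$.* Put $\eta=\varepsilon/6$ and $k=\lceil\eta^{-2}\rceil$. For each $k$-tuple from $S$ take one minimizer $\hat X$ of $\hat g(X)=\frac1k\sum_r\|X-Q_r\|$ over $F$.

Translate so that $X^*=0$, and draw the tuple from $\mu$. Let $\Phi_c$ and $\hat\Phi_c$ be the true and the empirical distribution function of coordinate $c$. Then
$$g(X)-g(0)=\sum_c\int_0^{x_c}(2\Phi_c(t)-1)\,dt,$$
and likewise for $\hat g$. For $Z=\sum_c\int_{\mathbb R}(\Phi_c-\hat\Phi_c)^2\,dt$ we have
$$\mathbb E Z=\frac1k\sum_c\int_{\mathbb R}\Phi_c(1-\Phi_c)\,dt=\frac{\mathbb E\|Q_1-Q_2\|}{2k}\le\eta^2g^* .$$
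Fix a tuple with $Z\le\eta^2g^*$. From $2|a|\le\eta+a^2/\eta$ and $\hat g(\hat X)\le\hat g(0)$ it follows that
$$g(\hat X)-g^*\le\eta\|\hat X\|+Z/\eta\le\eta\big(g(\hat X)+g^*\big)+\eta g^*.$$
Hence $g(\hat X)\le(1+6\eta)g^*$. □

A norm is *absolute* if $|x|\le|y|$ implies $\|x\|\le\|y\|$. Here absolute values, powers and inequalities of vectors are taken coordinatewise. An absolute norm is *$q$-concave* with constant $\Gamma\ge1$ if all finite families of vectors satisfy
$$\Big(\sum_r\|x_r\|^q\Big)^{1/q}\le\Gamma\,\Big\|\Big(\sum_r|x_r|^q\Big)^{1/q}\Big\|. \tag{6}$$
Such a norm need not be strictly convex. The next proof therefore samples twice. The first sample determines a box on which Lemma 1 becomes applicable.

**Lemma 3** *Let the norm be absolute and $q$-concave with constant $\Gamma$, where $2\le q<\infty$. Let $F$ be a half-space bounded by a coordinate hyperplane $\{x_c=\mathrm{const}\}$. Then $(S,F)$ has an $\varepsilon$-candidate set of size at most $|S|^{k_0}$, where $k_0$ depends only on $q$, $\Gamma$ and $\varepsilon$.*

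**Proof:** Put $l=\lceil(4\Gamma/\varepsilon)^q\rceil$, $\eta=\varepsilon/(4l)$ and $k=\lceil(2\Gamma/\eta)^q\rceil$.

*Step 1: the bounding box of $l$ samples contains a good point.* Translate so that $X^*=0$, and draw $Q_0,\dots,Q_l$ independently from $\mu$. Let $Y_r$ be the point of the axis-parallel bounding box of $\{Q_t:t\ne r\}$ that is closest to $0$ in every coordinate. Put
$$D_r=\max\{|Y_r-Q_r|-|Q_r|,\,0\}.$$
Then $D_r\le|Y_r|\le|Q_t|$ for all $t\ne r$.

Suppose that $D_r$ is positive in some coordinate. In that coordinate, either all other samples are positive and $Q_r$ is the strict minimum, or all other samples are negative and $Q_r$ is the strict maximum. As there are at least three samples, this happens for at most one $r$. So the $D_r$ have disjoint supports, and $\sum_rD_r\le|Q_0|+|Q_1|$. Hölder's inequality and (6) give
$$\frac1{l+1}\sum_r\|D_r\|\le\Gamma\, l^{-1/q}\,(\|Q_0\|+\|Q_1\|).$$
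Moreover $\|Y_r-Q_r\|\le\|Q_r\|+\|D_r\|$, and $Y_r$ is independent of $Q_r$. By symmetry,
$$\mathbb E\,g(Y_0)\le(1+2\Gamma l^{-1/q})g^*\le(1+\varepsilon/2)g^*. \tag{7}$$
Write the bounding box of $Q_1,\dots,Q_l$ as $C=[a,a+b]$. It lies in $F$ by the assumption on $F$. Also $b\le\sum_{r=1}^l|Q_r|$, so $\mathbb E\|b\|\le lg^*$.

*Step 2: a regularizer on the box.* If $b=0$, take $a$ as the candidate. Otherwise let $I$ be the support of $b$. The usual Pietsch–Maurey separation argument gives a probability vector $\nu$ on $I$ with
$$\|x\|^q\le\Gamma^q\|b\|^q\sum_{c\in I}\nu_c\,|x_c/b_c|^q\qquad\text{for all $x$ supported in } I. \tag{8}$$
Indeed, as $(x_r)$ ranges over the finite families supported in $I$, the vectors
$$\Big(\sum_r\|x_r\|^q-\Gamma^q\|b\|^q\sum_r|x_{r,c}/b_c|^q\Big)_{c\in I}$$
form a convex cone. By (6), the coordinate in which the second sum is largest is nonpositive. Separating the cone from the open positive orthant yields $\nu$.

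Fix such a $\nu$ for each box and put
$$\psi(X)=\eta\|b\|\sum_{c\in I}\nu_c\,|(x_c-a_c)/b_c|^q.$$
On $C$ we have $\psi\le\eta\|b\|$. The scalar inequality $|\frac{s+t}2|^q+|\frac{s-t}2|^q\le\frac12(|s|^q+|t|^q)$ and (8) give (3) with $\kappa=\eta(2\Gamma)^{-q}\|b\|^{1-q}$.

Apply Lemma 1 with $k$ fresh samples. Conditionally on the box, it gives $\mathbb E g(\hat X)\le g(Y_0)+2\eta\|b\|$. With (7) and $\mathbb E\|b\|\le lg^*$, the overall expectation is at most $(1+\varepsilon)g^*$. The point $\hat X$ is determined by the $l+k$ samples, so $k_0=l+k$ works. □

**Theorem 3** *Let the norm be $l_p$ with $1\le p<\infty$ and $H$ arbitrary, or let it be absolute and $q$-concave and $H$ a coordinate hyperplane. Then there is a $(1+\varepsilon)$-sufficient list of length at most $2(M+N)^{k_0}$. The exponent $k_0$ depends only on $\varepsilon$ and on $p$, respectively $q$ and $\Gamma$.*

**Proof:** Let $\mathcal C^i$ be the candidate set for $(\mathcal E^i\cup\mathcal P,F^i)$ from Lemma 2 or Lemma 3. List the assignments $\pi_X$ for $X\in\mathcal C^i$, $i=1,2$.

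If $\pi$ is an assignment for $F^i$ with $v(\pi)=\mathrm{OPT}$, then $G_\pi/W$ has the form $g$. Hence some $X\in\mathcal C^i$ satisfies
$$v(\pi_X)\le f^i(X)\le G_\pi(X)+R_\pi\le(1+\varepsilon)\,\mathrm{OPT}. \tag{9}$$
□

## 3 Algorithms

### 3.1 Arbitrary norms

Inequality (1) only requires the evaluation of $f^i$ at given points. Thus a single subproblem per side has to be solved.

**Algorithm 1:**

For $i=1,2$ do

1. Determine $\pi^i_0$ and a minimizer $X^i$ of $f_{\pi_0^i}$ over $F^i$.
2. Evaluate $f^i$ at $X^i$ and at all points of $\mathcal E^i\cup\mathcal P$.

Output: the best location found.

By (1) and (2) the output has value at most $\frac53\mathrm{OPT}$. Besides the two subproblems, $O(MN(M+N))$ arithmetic operations and norm evaluations are needed. For $l_\infty$ the subproblems are linear programs of polynomial size.

### 3.2 The $l_p$ norms with finite $p$

**Algorithm 2:**

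For $i=1,2$ do

1. Construct the candidate set $\mathcal C^i$ of Lemma 2 for $(\mathcal E^i\cup\mathcal P,F^i)$ with accuracy $\varepsilon/2$.
2. Evaluate $f^i$ on $\mathcal C^i$.

Output: the best location found.

Correctness follows from (9). Let $p$ and the data be rational. For $p=1$ each candidate solves a linear program. For $p>1$ each candidate outside $S$ minimizes an explicit convex function, and it lies within distance $2\operatorname{diam}S$ of $Q_0$. By (4), the ellipsoid method finds a feasible point within distance $2^{-L}$ of it in time polynomial in $L$ and the input length.

If all facilities of positive weight coincide, the problem is trivial. Otherwise OPT is at least the smallest positive weight times the smallest positive distance between facilities. A polynomial $L$ therefore keeps all rounding errors below $\frac\varepsilon2\mathrm{OPT}$.

**Corollary 1** *For rational data in arbitrary dimension, the $l_\infty$ problem can be approximated within $5/3$ in polynomial time. For fixed rational $1\le p<\infty$, the $l_p$ problem can be approximated within $1+\varepsilon$ in time $(M+N)^{O(\varepsilon^{-\max\{p,2\}})}$ times a polynomial in the input length.*

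## 4 Examples

The following families of examples provide the matching lower bounds. Facilities in $F^1$ are denoted by $B$ and facilities in $F^2$ by $A$.

### 4.1 Exponentially long lists

Consider an absolute norm on the finitely supported real sequences, and identify $\mathbb R^d$ with the first $d$ coordinates. By [17, Theorems 1.f.7 and 1.f.12], applied to the completion, one of the following holds:

- The norm is $q$-concave for some $2\le q<\infty$.
- For all $D$ and $\eta>0$ there is a linear map $T$ from $\mathbb R^D$ into some $\mathbb R^d$ with $\|x\|_\infty\le\|Tx\|\le(1+\eta)\|x\|_\infty$.

**Theorem 4** *Fix an absolute norm on the finitely supported sequences. Consider the configurations, in all dimensions, whose barrier is a coordinate hyperplane.*

*(a) If the norm is $q$-concave for some $2\le q<\infty$, then for every $\alpha>1$ they have $\alpha$-sufficient lists of length polynomial in $M+N$.*

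*(b) Otherwise, for every $1\le\alpha<5/3$ there are $c>0$ and configurations with arbitrarily large $M+N$ in which every $\alpha$-sufficient list has length at least $2^{c(M+N)}$.*

**Proof:** Part (a) is contained in Theorem 3. For (b) choose $\eta>0$ with $\alpha(3+5\eta)<5-4\eta$, an integer $s\ge4^{1/\eta}$, and any integer $n\ge\max\{2,1/\eta\}$. Write $[s]=\{1,\dots,s\}$.

Form a graph with vertices $A_m$, $P_{m,a}$, $B_{m,a}$ and $X_\sigma$, where $m\in[n]$, $a\in[s]$ and $\sigma\in[s]^n$. Its edges are
$$A_mP_{m,a},\qquad X_\sigma P_{m,\sigma_m},\qquad X_\sigma B_{m,\sigma_m}.$$
The graph is connected and bipartite, and its distances satisfy the following bounds.

| pair | distance |
|---|---|
| $A_m,\ P_{m,a}$ | $1$ |
| $A_m,\ P_{m',a}$ with $m'\ne m$ | $\ge3$ |
| any $B$, any $P$ | $\ge2$ |
| $B_{m,a},\ P_{m,a'}$ with $a'\ne a$ | $\ge4$ |

Map each vertex to its vector of distances to all vertices. This is an isometry into $l_\infty$. Apply $T$, and let $H$ be the zero set of a coordinate not used so far. Move the points $B_{m,a}$ along this coordinate by distance $\eta$ into $F^1$, and the points $A_m$ by distance $\eta$ into $F^2$. The $P_{m,a}$ are the passages. Then $M+N=(2s+1)n$.

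For $\sigma\in[s]^n$ give weight 1 to all $A_m$ and $B_{m,\sigma_m}$, and weight 0 to the other facilities. The location $X_\sigma$ shows that $\mathrm{OPT}\le(3+5\eta)n$. Hence an $\alpha$-sufficient list contains an assignment $\pi$ with $v(\pi)<(5-4\eta)n$.

Suppose that $\pi$ is an assignment for $F^2$. For every $X$ and $B$,
$$\|X-A_m\|+\|X-\pi(B)\|+\|\pi(B)-B\|\ge\|A_m-\pi(B)\|+\|\pi(B)-B\|. \tag{10}$$
The right side is at least $5-2\eta$ for all but one $m$, and at least $3-2\eta$ for that one. Sum over all $m$ and the $n$ facilities $B$ of weight 1, and divide by $n$. This gives $v(\pi)\ge(5-2\eta)n-2\ge(5-4\eta)n$, a contradiction.

So $\pi$ is an assignment for $F^1$. The facilities $A_m$ and $B_{m,\sigma_m}$ together contribute at least
$$\|B_{m,\sigma_m}-\pi(A_m)\|+\|\pi(A_m)-A_m\|$$
to $f_\pi$. This is always at least $3-2\eta$, and it is at least $5-2\eta$ unless $\pi(A_m)=P_{m,\sigma_m}$. Therefore $\pi(A_m)=P_{m,\sigma_m}$ for more than $\eta n$ indices $m$.

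A fixed $\pi$ has this property for at most a fraction $2^ns^{-\eta n}\le2^{-n}$ of all $\sigma$. The list thus has at least $2^n$ members. □

In case (b), which includes $l_\infty$, Theorem 2 shows that the required length drops from exponential to linear exactly at $5/3$.

### 4.2 Hard instances for the $l_\infty$ norm

Theorem 4 does not restrict algorithms that adapt to the weights. For these a gap version of a covering problem is needed. A set $Y$ is said to *cover* a family of sets if it contains one of its members.

**Lemma 4** *For every fixed rational $0<\delta<1/2$ it is NP-hard to distinguish the following cases, given a finite set $\Omega$ and $n>1/\delta$ nonempty families $\mathcal K_1,\dots,\mathcal K_n$ of nonempty subsets of $\Omega$.*

*(Yes) Some $Y\subset\Omega$ with $|Y|\le\delta|\Omega|$ covers all families.*

*(No) Every $Y\subset\Omega$ with $|Y|\le(1-\delta)|\Omega|$ covers at most $\delta n$ families.*

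**Proof:** A Label Cover instance consists of a biregular bipartite graph on $U\cup V$ and a map $\phi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. Labels $\ell(u)\in\Sigma$ and $\ell(v)\in\Sigma'$ satisfy the edge if $\phi_{uv}(\ell(u))=\ell(v)$. For each $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can [2, 10, 18].

Put $b=\lceil1/\delta\rceil$ and $k=\lceil4/\delta\rceil$. Choose $L$, $t$ and $\gamma$ such that
$$(1-1/b)^L\le\delta/2,\qquad(1-\delta/8)^t\le\delta,\qquad k^2L^2\gamma\le\delta/8 .$$
Let $\Omega=U\times[b]^\Sigma$ and $K(u,\ell)=\{(u,z):z_\ell=1\}$.

A *star* is a tuple $(v;u_1,\dots,u_k)$ in which the $u_r$ are neighbours of $v\in V$, repetitions allowed. Its family consists of $\Omega$ and all sets $\bigcup_rK(u_r,\ell_r)$ for which the values $\phi_{u_rv}(\ell_r)$ coincide. For each $t$-tuple of stars, form the family of all unions of one member from each of the $t$ star families. These are the $\mathcal K_m$, repeated equally often if necessary to ensure $n>1/\delta$. The construction is polynomial.

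If $\ell$ satisfies all edges, then $Y=\bigcup_uK(u,\ell(u))$ has density $1/b$ and covers all families.

Now suppose that at most a fraction $\gamma$ of the edges can be satisfied, and let $|Y|\le(1-\delta)|\Omega|$. Put $\Lambda(u)=\{\ell:K(u,\ell)\subset Y\}$, and call $u$ *short* if $|\Lambda(u)|\le L$. If $u$ is not short, $Y$ misses at most a fraction $\delta/2$ of $\{u\}\times[b]^\Sigma$. So at least a fraction $\delta/2$ of $U$ is short. In a uniformly random star each $u_r$ is uniform on $U$. Hence at least two positions are short with probability at least $\delta/2-1/k\ge\delta/4$.

For fixed $r\ne r'$, let $\theta$ be the probability that $u_r$ and $u_{r'}$ are short and that $\phi_{u_rv}(\Lambda(u_r))$ meets $\phi_{u_{r'}v}(\Lambda(u_{r'}))$. Label each $u$ by a random member of $\Lambda(u)$. Independently, label each $v$ by the image of a random member of $\Lambda(u')$ for a random neighbour $u'$. Use arbitrary labels where these sets are empty. The expected fraction of satisfied edges is at least $\theta/L^2$, so $\theta\le L^2\gamma$.

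If $Y$ covers the family of a star, then the images of all its sets $\Lambda(u_r)$ have a common element. A random star is therefore uncovered with probability at least $\delta/4-k^2L^2\gamma\ge\delta/8$. Consequently $Y$ covers at most a fraction $(1-\delta/8)^t\le\delta$ of the $\mathcal K_m$. □

In the next construction the barrier is tilted, so that the constraint $X\in F^1$ limits the size of $Y$.

**Theorem 5** *For the $l_\infty$ norm, with the dimension part of the input, it is NP-hard to approximate OPT within any constant factor $\alpha<5/3$, even if all weights equal 1.*

**Proof:** Take an instance from Lemma 4 with $\delta\le1/12$ and $3\alpha<5-16\delta$. Write points as $(x,y,z)\in\mathbb R^\Omega\times\mathbb R^n\times\mathbb R^n$, and let $\bar x,\bar y$ be the averages of the coordinates of $x,y$. Let
$$H=\{\bar x-\bar y=2\delta\},\qquad F^1=\{\bar x-\bar y\le2\delta\}.$$
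For $m\in[n]$ and $K\in\mathcal K_m$ define
$$
\begin{aligned}
B_m&=(\mathbf 1,\ \mathbf 1-2e_m,\ 0),\\
A_m&=(2\cdot\mathbf 1,\ 0,\ 2e_m),\\
P_{m,K}&=(\mathbf 1+2\cdot\mathbf 1_K,\ \beta_K\mathbf 1,\ 2e_m-\mathbf 1),\qquad \beta_K=1+2|K|/|\Omega|-2\delta .
\end{aligned}
$$
Here $\mathbf 1$ is the all-ones vector, $\mathbf 1_K$ the indicator vector of $K$, and $e_m$ a unit vector. The passages lie on $H$, the $B_m$ in $F^1\setminus H$, and the $A_m$ in $F^2\setminus H$. Inspection of single coordinates gives
$$\|A_m-P_{m,K}\|\ge1,\qquad\|A_m-P_{m',K}\|\ge3\ \ (m'\ne m),\qquad\|B_m-P\|\ge2\ \ (P\in\mathcal P). \tag{11}$$

*Yes case.* The point $X=(2\cdot\mathbf 1_Y,0,0)$ lies in $F^1$ and has distance 1 from every $B_m$. For $K\in\mathcal K_m$ with $K\subset Y$ we have $0\le\beta_K\le1$, so $\|X-P_{m,K}\|=\|P_{m,K}-A_m\|=1$. Thus $\mathrm{OPT}\le3n$.

*No case.* On $F^2$, summing (10) as before and using (11) gives $f^2\ge5n-2\ge(5-2\delta)n$.

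Let $X=(x,y,z)\in F^1$ and $s=\frac1n\sum_m\|X-B_m\|$. The $B_m$ have mutual distance 2, so $s\ge1$. We may assume $s\le5-12\delta$, since otherwise $f^1(X)>(5-12\delta)n$.

From $\|X-B_m\|\ge1-x_\omega$ we get $x_\omega\ge1-s$ for every $\omega\in\Omega$. From $\|X-B_m\|\ge y_m+1$ we get $\bar y\le s-1$. As $X\in F^1$, it follows that
$$\bar x\le s-1+2\delta. \tag{12}$$
Put $\tau=s-1+12\delta$ and $Y=\{\omega:x_\omega>\tau\}$. If $|Y|>(1-\delta)|\Omega|$, then
$$\bar x\ge\tau-\delta(\tau+s-1)\ge\tau-9\delta=s-1+3\delta,$$
which contradicts (12). Hence $Y$ covers at most $\delta n$ families.

Let $\mathcal K_m$ be uncovered. Each $K\in\mathcal K_m$ contains an $\omega$ with $x_\omega\le\tau$. The route from $X$ to $A_m$ through $P_{m,K}$ therefore has length at least $(3-\tau)+1=5-s-12\delta$. Any other passage $P$ satisfies $\|X-P\|\ge2-s$ and $\|P-A_m\|\ge3$ by (11), so the route through it has length at least $5-s$. Altogether,
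$$f^1(X)/n\ge s+(1-\delta)(5-s-12\delta)\ge5-16\delta .$$
Thus $\mathrm{OPT}\ge(5-16\delta)n>3\alpha n$. □

### 4.3 Hard instances for finite $p$

**Theorem 6** *Let $1\le p<\infty$ be a fixed rational number. With the dimension part of the input, the $l_p$ problem is strongly NP-hard, even for coordinate hyperplanes. It has no fully polynomial approximation scheme unless P = NP.*

**Proof:** Both reductions below use polynomially bounded numbers and produce an inverse polynomial relative gap. Their source problems are NP-complete [11].

*Case $p=1$.* Take a 3SAT formula with variable set $V$ and $n\ge2$ clauses, each on distinct variables. Let $b_m\in\{\pm1\}^V$ make all literals of clause $m$ true. In $\mathbb R\times\mathbb R^V\times\mathbb R^n$ let $H$ be the zero set of the first coordinate. Use unit weights and
$$B_m=(-1,b_m,0),\qquad A_m=(1,-b_m,e_m),\qquad P_{m,v}=(0,\,-b_m+2b_{m,v}e_v,\,e_m),$$
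where $v$ ranges over the variables of clause $m$.

The contribution of $B_m$ and $A_m$ at $X=(x_0,x,z)$ is the length of a path from $B_m$ to $A_m$ through $X$ and a passage. It is at least $D=2|V|+3$. If $\sigma$ satisfies the formula, take $X=(-1,\sigma,0)$ and the passage of a true literal in each clause. All these paths are monotone in every coordinate, so $\mathrm{OPT}=nD$.

Suppose that the formula is unsatisfiable. A path through a passage of another clause has length at least $D+2$, so assume that each clause uses one of its own passages. If $X\in F^1$, some clause $m$ has $b_{m,v}x_v\le0$ for all its variables. Its path through $P_{m,v}$ makes a detour of at least 2 in coordinate $v$. If $X\in F^2$, the path of clause $m$ makes a detour of at least $2\|z-e_m\|$, which is at least 2 for $m=1$ or $m=2$. Hence $\mathrm{OPT}\ge nD+2$.

*Case $p>1$.* Take an instance of Exact Cover by 3-Sets with $3n\ge6$ elements and triples $T_1,\dots,T_N$, in which element $m$ lies in $D_m\in\{1,2,3\}$ triples. Put $\gamma=5^{1/p}-3^{1/p}$. Choose a polynomially bounded integer $h\ge1$ with $3n(h+4)h^{-p}\le\gamma$. In $\mathbb R\times\mathbb R^N$ let $H=\{x_0=h\}$ and
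$$P_v=(h,e_v),\qquad A_m=\Big(h+1,\sum_{v:\,m\in T_v}e_v\Big),\qquad B=0 .$$
The $A_m$ have weight 1. The weight $w$ of $B$ is chosen below.

We have $\|A_m-P_v\|=D_m^{1/p}$ if $m\in T_v$. Otherwise this distance is larger by at least $\gamma$. With $\rho=(h^p+1)^{1/p}$, the location $B$ has value
$$V_0=3n\rho+\sum_mD_m^{1/p}\le3n(h+4).$$

Call an assignment $\pi$ for $F^1$ *proper* if it sends each element to a triple containing it. Let $\lambda_v\le3$ be the number of elements it sends to $P_v$. The gradient of the norm at $P_v$ is $J_v=\rho^{1-p}(h^{p-1},e_v)$. With $p'=p/(p-1)$, the number $S_\pi=\|\sum_v\lambda_vJ_v\|_{p'}$ satisfies
$$S_\pi^{p'}=\rho^{-p}\Big((3n)^{p'}h^p+\sum_v\lambda_v^{p'}\Big).$$
The last sum equals $n3^{p'}$ if the triples used form an exact cover. Otherwise it is at most $n3^{p'}-(3^{p'-1}-2^{p'-1})$. Let $S_1>S_0$ be the values of $S_\pi$ corresponding to these two numbers. Then
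$$\frac{3n}{1+h^{-p}}\le S_0<S_1\le3n,$$
and $S_1-S_0$ is at least inverse polynomial. Choose $w$ in the middle third of $[S_0,S_1]$, with polynomially bounded numerator and denominator. By the choice of $h$, we have $V_0/(V_0+\gamma)\le w/(3n)\le1$.

Consider an improper assignment for $F^1$, or any assignment for $F^2$. Split the weight of $B$ into $3n$ equal parts and pair one part with each $A_m$. Every pair is joined through a passage, and at least one through a passage $P_v$ with $m\notin T_v$. The triangle inequality gives
$$v(\pi)\ge\frac w{3n}(V_0+\gamma)\ge V_0.$$
For a proper assignment, convexity gives $f_\pi(X)\ge V_0+(w-S_\pi)\|X\|$. So $\mathrm{OPT}=V_0$ if there is no exact cover.

If $\pi$ comes from an exact cover, choose a unit vector $Z$ with $\langle\sum_v\lambda_vJ_v,Z\rangle=S_1$. For $0\le t\le1$ the point $tZ$ lies in $F^1$, and (5) gives
$$f_\pi(tZ)\le V_0-t(S_1-w)+3nC_p\,t^{\min\{p,2\}}.$$
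For a suitable inverse polynomial $t$, this is below $V_0$ by an inverse polynomial amount. □

## 5 Conclusions

Unless P = NP, the approximability of the Weber Problem with a hyperplane barrier in unbounded dimension is now known for all $l_p$ norms with rational $p$ and for $l_\infty$. For finite $p$ there is a polynomial-time approximation scheme but no fully polynomial one. For $p=\infty$ the best constant factor is exactly $5/3$, and two convex subproblems yield this factor for every norm. For absolute norms and coordinate hyperplanes, weight-independent lists have no threshold other than $1$ or $5/3$.

The upper bounds make little use of the fact that there is only one barrier. Let finitely many closed convex rooms be connected by point passages, and treat each room in turn as $F^i$. The distance $\|P-E\|$ is then replaced by the shortest travel distance from the passage $P$ of this room to $E$. The proof of (2) only needs that this distance is at least $\|P-E\|$, and Lemma 2 holds for every closed convex set. Hence the factor $5/3$ and the polynomial lists for $l_p$ carry over.

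Two questions remain. The barrier in Theorem 5 is not a coordinate hyperplane, and the computational threshold for $l_\infty$ with a coordinate barrier is not determined here. Lemma 3 needs boxes to stay inside the half-spaces, so Theorem 4 leaves open which thresholds occur for other norms and for tilted barriers.
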